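# High-Entropy Quantum States Verifiable against Non-Uniform Adversaries, Relative to a Classical Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Cavalar, Goldin, Gray, Hiroka, Hsieh and Morimae study identity testing when the samples come from an efficient adversary. Their general verifiers have three restrictions. The adversary must be uniform, its running time must be fixed before the verifier is chosen, and efficiency requires that certain cryptographic primitives do not exist.

We construct a classical oracle relative to which a high-entropy quantum state escapes all three restrictions. Relative to the oracle, quantum-secure one-way functions exist, and an efficient algorithm prepares, up to exponentially small error, the maximally mixed state on a $2^n$-dimensional subspace of $O(n^2)$ qubits. We prove that no circuit of size $2^n$ prepares a noticeably different state in this subspace, even if the circuit depends on the oracle. A fixed polynomial-time verifier therefore tests the state from one copy. With polynomially many possibly entangled samples, it comes within any inverse polynomial of the optimal soundness. We also observe that no high-min-entropy classical distribution has this property, and that quantum advice cannot be tolerated.

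The lower bound already holds in rank two: relative to the oracle, an efficiently preparable state with one bit of entropy has only exponentially complex pure states in its support. The main tool is a Gaussian tail bound showing that a Lipschitz function of the Pauli expectations of a vector cannot track its global phase.

## 1 Introduction

In state verification, a verifier receives several registers and must decide whether they hold a known state $\rho$. This is easy when $\rho$ is a pure state onto which one can project. Mixed states are much harder. Testing the maximally mixed state in dimension $2^n$ takes $\Omega(2^n)$ copies, even if the copies are independent [OW15, BOW19].

Cavalar et al. [CGG+25] avoid this bound by assuming that the samples come from an efficient algorithm. In their model, every efficiently preparable distribution or state is verifiable from polynomially many samples, which may be correlated. Their general results have three restrictions.

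1. The adversary is uniform.
2. The verifier depends on a bound on the adversary's running time.
3. The verifier is efficient under the assumption that one-way functions (OWFs), or their quantum analogues, do not exist.

They also prove that OWFs rule out efficient verification of *every* classically samplable distribution of entropy $n^{\Omega(1)}$ [CGG+25, Proposition 1.4]. They ask whether every quantumly samplable distribution of high entropy is hard to verify as well. We consider this question for states.

> *If one-way functions exist, is every efficiently preparable high-entropy state hard to verify?*

**Fixing the coins.** The first restriction seems harder to remove than the third. A non-uniform adversary can fix the coins of a classical sampler, or store one accepted tuple of samples. Its output then has almost no entropy and still passes the test. A mixed state is an average of pure states, so one may expect the same attack to work for states.

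> *Can the randomness in an efficiently preparable mixed state always be fixed by classical advice?*

### 1.1 Our Results

We answer both questions negatively relative to a classical oracle. As in [CGG+25], the *marginal* of an adversary that outputs $s$ registers is the average of their reduced states.

**Theorem 1.1 (Restated in Theorem 6.1).** *There is a classical oracle relative to which OWFs secure against polynomial-size quantum circuits exist, and quantum polynomial-time (QPT) algorithms $\mathcal D$ and $\mathsf{Ver}$ satisfy the following for all large $n$ and all $1\le s\le 2^{n/2}$.*

- ***Entropy:*** *$\mathcal D(1^n)$ outputs $64n^2$ qubits. Their state is $2^{-2n}$-close to the maximally mixed state on a subspace of dimension $2^n$.*
- ***Correctness:*** *$\mathsf{Ver}$ accepts $\mathcal D(1^n)^{\otimes s}$ with probability at least $1-2^{-n}$.*
- ***Adaptive-Soundness:*** *Let $\mathcal A$ be a circuit of size at most $2^{n-1}$, possibly depending on the oracle, whose marginal has trace distance $\epsilon$ from $\mathcal D(1^n)$. Then $\mathsf{Ver}$ accepts its output with probability at most $1-\epsilon+2/\sqrt s$. For $s=1$, the probability is at most $1-\epsilon^2+3\cdot2^{-n/2}$.*

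The term $1-\epsilon$ is optimal, because an adversary may behave honestly with that probability [CGG+25, Proposition 1.9]. The single-copy bound matches, up to negligible error, what projection gives for a pure target. The theorem shows that no relativizing proof extends the hardness result of [CGG+25] to all states of entropy $n^{\Omega(1)}$, even if the attack may use classical advice.

The verifier only checks membership in the subspace. Soundness comes from the following lower bound, which we call *rigidity*.

**Theorem 1.2 (Restated in Theorem 5.1).** *Relative to the same oracle, for all large $n$ and each $k\in[n]$, there is a projector $\Pi$ of rank $2^k$ with the following properties. The state $\rho=\Pi/2^k$ can be prepared, and $\Pi$ can be tested, in polynomial time with exponentially small error. The output $\sigma$ of every circuit of size at most $2^n$ satisfies*
$$\|\Pi\sigma\Pi-\operatorname{tr}(\Pi\sigma)\,\rho\|_1\le 2^{-n}.$$

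Taking $k=1$ shows that classical advice cannot fix even one bit of entropy.

**Corollary 1.3.** *Relative to the same oracle, there is a rank-two state that is efficiently preparable up to exponentially small error and has the following property. For all large $n$, every unit vector $\psi$ in its support and every output $\sigma$ of a circuit of size at most $2^n$ satisfy $\langle\psi|\sigma|\psi\rangle\le\frac12+2^{-n}$.*

The coin-fixing argument shows where such examples must stop.

**Proposition 1.4 (Restated in Proposition 3.2).** *Relative to any oracle, let $\rho_n$ be QPT-preparable with negligible largest eigenvalue.*

1. *If $\rho_n$ is a classical distribution, it is not verifiable against non-uniform adversaries.*
2. *It is not verifiable against adversaries with quantum advice.*
3. *If it is verifiable against non-uniform adversaries, then weak state puzzles secure against classical advice exist.*

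Thus Theorem 1.1 needs quantum samples, and its adversaries cannot be given quantum advice. The third item reverses the role of hardness. In [CGG+25], hardness prevents efficient verification. Against non-uniform adversaries, hardness is necessary for verifying any state of high min-entropy. State puzzles can be solved with a $\mathsf{PP}$ oracle [Aar16, KT25], so an example without oracles or assumptions would prove a circuit lower bound for $\mathsf{PP}$.

### 1.2 Technical Overview

We describe the case of rank two. The high-entropy state is a tensor product of $n$ independent instances.

**The oracle.** Let $a_0,a_1\in\mathbb C^N$ be Gaussian vectors, and let $\Pi$ project onto their span. A table of the matrix entries of $\Pi$ would reveal too much, since it allows one to prepare the normalized column $\Pi|0\rangle$. Our oracle instead lists randomly rounded *Pauli coefficients* of $a_0a_0^\dagger+a_1a_1^\dagger\approx N\Pi$. Up to scaling, these approximate the Bell-basis amplitudes of a purification of $\Pi/2$. They suffice to prepare $\Pi/2$ and to test $\Pi$.

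**From rigidity to a phase.** A $2\times2$ matrix that is diagonal in both the standard and the Hadamard basis is scalar. By symmetry, it therefore suffices to show that $\beta=a_1^\dagger\sigma a_0/N$ is small.

Multiplying $a_0$ by a phase leaves the oracle unchanged and multiplies $\beta$ by that phase, so $\mathbb E\beta=0$. This does not yet bound $|\beta|$. The usual concentration argument fails too, because reading one oracle bit can change a circuit's output completely.

**Integration by parts.** Suppose first that $\sigma$ is a smooth function of the Pauli coefficients. The phase symmetry gives
$$\mathbb E|\beta|^2=\mathbb E\big[\|\partial\beta\|^2-\|\bar\partial\beta\|^2\big],$$
where the derivatives are taken in $a_0$. Each term on the right may be large, but their difference is governed by commutators of Pauli operators. A nonzero commutator is proportional to a non-identity Pauli, which has tiny expectation in a random vector. Applying the identity to powers of $\beta$ gives a tail bound strong enough for a union bound over all circuits.

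**Returning to a Boolean oracle.** We smooth the rounding inside a narrow window around each threshold. Given the Boolean oracle, the entries inside their windows form a sparse random set. Advice can point to some of them, so we hard-wire each circuit's heavily queried entries. The remaining smoothed entries have little effect, simultaneously for all circuits.

### 1.3 Related Works

**State verification.** The closest work is [CGG+25]. Its state verifier applies to every efficiently preparable state, under the three restrictions above. Ours removes the restrictions for one family, relative to an oracle. Pure states can be verified against unbounded adversaries with entangled samples [ZH19]. We know of no earlier high-entropy state that is verifiable against non-uniform adversaries, relative to any oracle.

**Certified randomness.** Yamakawa and Zhandry [YZ22] gave a non-interactive proof of entropy in the random oracle model, assuming the Aaronson–Ambainis conjecture. Later work gave an unconditional proof [CKM+26] and improved the rate [JMR26]. These protocols certify the entropy of a classical message. Without a fresh challenge, oracle-dependent advice can contain an accepted message. Our message is quantum, and we certify its whole density matrix against such advice. The guarantee concerns the reduced state; the sender may keep a purification.

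**Selecting pure states.** Isolating a quantum witness is studied in [ABBS22], and [AHHN24] give a barrier using a quantum oracle. Agón, Headrick and Swingle [AHS19] compare definitions of mixed-state complexity based on purifications and on ensembles. Corollary 1.3 separates these two approaches exponentially relative to an oracle.

Known obstructions prevent purifying unknown states [LDE+25] and choosing global phases continuously [GST24]; see also [KreT26]. They concern procedures that must work across a continuous family of inputs. Our circuits may be tailored to a single Boolean oracle. Bostanci et al. [BHNZ25] handle classical witnesses relative to a classical oracle by a different method, to separate $\mathsf{QMA}$ from $\mathsf{QCMA}$.

**Techniques.** Our integration-by-parts identity is a Gaussian case of the Poisson-bracket identity that Mermin [Mer67] used to exclude symmetry breaking. Hhan [Hha26] uses derivatives and a Poincaré inequality for a unitary oracle separation. The gradient bound in Lemma 2.2 is standard [FHKL16]. Our honest algorithms use phase states, as in [INN+22], and the Low–Chuang encoding of a density matrix [LC19].

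### 1.4 Open Problems

Our state has entropy $\Theta(\sqrt m)$ on $m$ qubits. Can the entropy be linear? Is there an example relative to a random oracle, or under a standard assumption? Our results do not address the original question of [CGG+25] about classical outputs and uniform adversaries.

### 1.5 Paper organization

Section 2 collects standard tools. Section 3 defines non-uniform verification and proves its limits. Section 4 proves the Gaussian tail bound. Section 5 constructs the oracle and proves rigidity, and Section 6 derives verification.

## 2 Preliminaries

### 2.1 Notations

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\mathsf{TD}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $\operatorname{vec}(X)=\sum_{u,v}X_{uv}|u\rangle|v\rangle$.

Circuits use a fixed finite gate set containing the Clifford+T gates, together with oracle gates. They may discard qubits. The size of a circuit counts its qubits and gates, and an oracle gate is charged for every qubit it touches. For large $T$, there are at most $2^{T^2}$ circuits of size at most $T$. Oracles are Boolean, may be queried in superposition, and have values written as $\pm1$.

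### 2.2 Query Algorithms

Let $\mathcal A$ make at most $T$ queries to $O\in\{\pm1\}^Z$, and let $\sigma_{\mathcal A}(O)$ be its output.

**Lemma 2.1 ([BBBV97]).** *There are weights $W_z\ge0$, determined by $\mathcal A$ and $O$, with $\sum_zW_z\le T$ and the following property. If $O'$ agrees with $O$ outside $F\subseteq Z$, then*
$$\|\sigma_{\mathcal A}(O)-\sigma_{\mathcal A}(O')\|_1\le4\Big(T\sum_{z\in F}W_z\Big)^{1/2}.$$

For $m\in[-1,1]^Z$, let $\sigma_{\mathcal A}(m)$ be the average output when the oracle entries are independent with means $m_z$.

**Lemma 2.2.** *The map $m\mapsto\sigma_{\mathcal A}(m)$ is a polynomial, and*
$$\|\sigma_{\mathcal A}(m)-\sigma_{\mathcal A}(m')\|_1\le8T^2\|m-m'\|_\infty.$$

*Proof.* Let $E$ be Hermitian with $\|E\|\le1$. The function $p(m)=\operatorname{tr}(E\sigma_{\mathcal A}(m))$ is a real polynomial of degree at most $2T$ [BBC+01], and $|p|\le1$ on the cube. By the Markov brothers' inequality, a degree-$d$ polynomial bounded by $1$ on $[0,1]$ has derivative bounded by $2d^2$ there. Hence $|\nabla p(m)\cdot(v-m)|\le8T^2$ for all $m,v$ in the cube. Take $v=\pm\operatorname{sign}\nabla p(m)$ and subtract. This gives $\sum_z|\partial p/\partial m_z|\le8T^2$, and the lemma follows. ∎

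### 2.3 Gaussian Vectors

Let $\ell\ge10$ and $N=2^\ell$, so that $2\ell\le\sqrt N$. Let $\mathcal P$ be the set of the $N^2$ Hermitian Pauli strings on $\ell$ qubits. A *standard Gaussian* $a\in\mathbb C^N$ has density $\pi^{-N}e^{-\|a\|^2}$. Define $\mu(a)\in\mathbb R^{\mathcal P}$ by
$$\mu_P(a)=\frac{a^\dagger Pa-\operatorname{tr}P}{\sqrt N}.$$
We call $a$ *typical* if $\|\mu(a)\|_\infty\le\ell$. In that case, taking $P=I$ gives $|\|a\|^2/N-1|\le\ell/\sqrt N$.

**Lemma 2.3.** *A standard Gaussian is typical except with probability at most $2N^2e^{-\ell^2/4}$.*

*Proof.* In an eigenbasis of $P$, the variable $\sqrt N\mu_P(a)$ is a sum of $N$ independent terms $\pm(E_u-1)$, where $E_u$ is exponential with mean one. For $|t|\le1/2$, we have $\mathbb Ee^{t(E_u-1)}=e^{-t}/(1-t)\le e^{t^2}$. Apply Chernoff's method with $t=\ell/(2\sqrt N)$, followed by a union bound over $P$. ∎

### 2.4 Cryptography

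Chung, Guo, Liu and Qian [CGLQ20] prove the following for a random function $R:\{0,1\}^n\to\{0,1\}^n$. An algorithm with $S$ bits of $R$-dependent advice and $q$ quantum queries finds a preimage of $R(x)$, for uniform $x$, with probability at most $\mathrm{poly}(n)\cdot((Sq+q^2)/2^n)^{1/3}$.

**Lemma 2.4.** *Fix any oracle $O$. With probability one, a random length-preserving function $\mathcal R$ is one-way against polynomial-size quantum circuits with access to $(\mathcal R,O)$.*

*Proof.* Condition on $\mathcal R$ at all lengths other than $n$. Let the advice describe the best inverting circuit of size at most $2^{n/5}$. By the cited bound, its expected success probability is $2^{-\Omega(n)}$. Markov's inequality and the Borel–Cantelli lemma complete the proof. ∎

## 3 Definition and Limits of Non-Uniform Verification

For a circuit $\mathcal A$ with $s$ output registers, let $\mathsf{Marginal}_{\mathcal A}$ be the average of their reduced states.

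**Definition 3.1 (Non-Uniform Verification).** A QPT algorithm $\mathcal D$ with output state $\rho_n=\mathcal D(1^n)$ is *non-uniformly verifiable* if, for every $c>0$, there are a polynomial $s$ and a QPT algorithm $\mathsf{Ver}$ with the following properties.

- **Correctness:** For all large $n$, $\mathsf{Ver}$ accepts $\rho_n^{\otimes s(n)}$ with probability at least $1-n^{-c}$.
- **Adaptive-Soundness:** For every polynomial-size circuit family $(\mathcal A_n)$ with $s(n)$ output registers and all large $n$,
$$\Pr[\mathsf{Ver}\text{ accepts the output of }\mathcal A_n]\le1-\mathsf{TD}(\mathsf{Marginal}_{\mathcal A_n},\rho_n)+n^{-c}.$$

In an oracle world, the circuits may depend on the oracle. This definition implies adaptive verifiability in the sense of [CGG+25], with one verifier serving all polynomial time bounds.

**Proposition 3.2 (Restatement of Proposition 1.4).** *Let $\mathcal D$ be QPT and suppose that $\|\rho_n\|$ is negligible. The following hold relative to every oracle, even for unbounded verifiers.*

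1. *If $\rho_n$ is diagonal, then $\mathcal D$ is not non-uniformly verifiable.*
2. *$\mathcal D$ does not satisfy Definition 3.1 if the adversaries may have quantum advice.*
3. *Run the unitary circuit of $\mathcal D$ and measure its discarded qubits. Let $x$ be the outcome and $\psi_x$ the remaining pure state. If $\mathcal D$ is non-uniformly verifiable, there is a polynomial $q$ such that every polynomial-size circuit family $\mathcal C$ satisfies $\mathbb E_x\mathsf{TD}(\mathcal C(x),\psi_x)\ge1/q(n)$ for all large $n$.*

The pair $(x,\psi_x)$ in the third item is a weak state puzzle [KT25], here with security against classical advice. The proof is the usual averaging argument.

*Proof.* Take $c=1$. Write $\rho_n=\mathbb E_x\psi_x$ for any ensemble of pure density matrices. Let $\sigma_x$ be any states, and put $\delta=\mathbb E_x\mathsf{TD}(\sigma_x,\psi_x)$.

Draw $x_1,\dots,x_s$ independently. Let $p$ be the acceptance probability of $\bigotimes_i\sigma_{x_i}$, and let $\epsilon$ be the distance of its marginal from $\rho_n$. Correctness gives $\mathbb Ep\ge1-1/n-s\delta$. The state $\frac1s\sum_i\psi_{x_i}$ has rank at most $s$, so $\mathbb E\epsilon\ge1-s\|\rho_n\|-\delta$. Some fixed tuple therefore satisfies
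$$p+\epsilon\ge2-1/n-s\|\rho_n\|-(s+1)\delta.$$
If an allowed adversary prepares this product state, soundness gives $p+\epsilon\le1+1/n$. Hence $\delta\ge1/(4s)$ for large $n$.

For item 1, take $\sigma_x=\psi_x=|x\rangle\langle x|$. For item 2, supply the states $\sigma_{x_i}=\psi_{x_i}$ as advice. Both give $\delta=0$, a contradiction. For item 3, take $\sigma_x=\mathcal C(x)$ and $q=4s$. ∎

## 4 Pauli Expectations and the Global Phase

The vector $\mu(a)$ determines $a$ up to a phase. Nevertheless, no bounded function of $\mu(a)$ with moderate Lipschitz constant has noticeable overlap with $a$.

**Theorem 4.1.** *Let $L\ge1$. Let $f:\mathbb R^{\mathcal P}\to\mathbb C^N$ be smooth, with $\|f(x)\|\le1$ and $\|f(x)-f(x')\|\le L\|x-x'\|_\infty$ for all $x,x'$. For a standard Gaussian $a$ and every $\eta>0$,*
$$\Pr\left[a\text{ is typical and }\frac{|f(\mu(a))^{\mathsf T}a|}{\sqrt N}\ge\eta\right]\le2\exp\left(-\frac{\eta^2\sqrt N}{400\,\ell L^2}\right).$$

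*Proof.* We first cut off the atypical vectors. Let $\chi$ be the convolution of
$$x\mapsto\min\{1,\max\{0,\ell+2-\|x\|_\infty\}\}$$
with a smooth probability density supported in the unit $\ell_\infty$ ball. Then $\chi$ is smooth, takes values in $[0,1]$, and is $1$-Lipschitz in $\|\cdot\|_\infty$. It equals $1$ when $\|x\|_\infty\le\ell$ and $0$ when $\|x\|_\infty\ge\ell+3$. Put
$$g=\chi f,\qquad\beta(a)=\frac{g(\mu(a))^{\mathsf T}a}{\sqrt N},\qquad\tau=\frac{200\,\ell L^2}{\sqrt N}.$$
The function $g$ is $2L$-Lipschitz. On the support of $\beta$, we have $\|\mu(a)\|_\infty\le2\ell$ and hence $\|a\|^2\le2N$. Thus $\beta$ is smooth and compactly supported.

Let $\partial$ and $\bar\partial$ denote the vectors of Wirtinger derivatives $\partial_u=\partial/\partial a_u$ and $\bar\partial_u=\partial/\partial\bar a_u$. We use two claims, proved below.

**Claim 4.2.** *Let $B:\mathbb C^N\to\mathbb C$ be smooth and compactly supported, with $B(e^{\mathrm i\varphi}a)=e^{\mathrm id\varphi}B(a)$ for all real $\varphi$. Then*
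$$d\,\mathbb E|B|^2=\mathbb E\big[\|\partial B\|^2-\|\bar\partial B\|^2\big].$$

**Claim 4.3.** *At every point, $\|\partial\beta\|^2-\|\bar\partial\beta\|^2\le\tau$.*

Since $\mu(e^{\mathrm i\varphi}a)=\mu(a)$, Claim 4.2 applies to $B=\beta^d$ for each integer $d\ge1$. Together with Claim 4.3, it gives
$$d\,\mathbb E|\beta|^{2d}=d^2\,\mathbb E\Big[|\beta|^{2d-2}\big(\|\partial\beta\|^2-\|\bar\partial\beta\|^2\big)\Big]\le d^2\tau\,\mathbb E|\beta|^{2d-2}.$$
By induction, $\mathbb E|\beta|^{2d}\le d!\,\tau^d$. Summing the exponential series gives $\mathbb Ee^{|\beta|^2/(2\tau)}\le2$, so
$$\Pr[|\beta|\ge\eta]\le2e^{-\eta^2/(2\tau)}.$$
For typical $a$, we have $g(\mu(a))=f(\mu(a))$. The theorem follows. ∎

*Proof of Claim 4.2.* Differentiating the symmetry at $\varphi=0$ gives
$$d\cdot B=\sum_u(a_u\partial_uB-\bar a_u\bar\partial_uB).$$
Gaussian integration by parts states that $\mathbb E[a_uY]=\mathbb E[\bar\partial_uY]$ and $\mathbb E[\bar a_uY]=\mathbb E[\partial_uY]$ for smooth, compactly supported $Y$. Therefore
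$$\mathbb E[a_u\bar B\,\partial_uB]=\mathbb E|\partial_uB|^2+\mathbb E[\bar B\,\bar\partial_u\partial_uB],$$
$$\mathbb E[\bar a_u\bar B\,\bar\partial_uB]=\mathbb E|\bar\partial_uB|^2+\mathbb E[\bar B\,\partial_u\bar\partial_uB].$$
Subtract the second equation from the first and sum over $u$. ∎

*Proof of Claim 4.3.* It suffices to consider $a$ in the support of $\beta$. Define
$$c_P=\frac{1}{\sqrt N}\Big(\frac{\partial g}{\partial x_P}(\mu(a))\Big)^{\mathsf T}a,\qquad C=\sum_Pc_PP.$$
For every real vector $v$ with $\|v\|_\infty\le1$, the Lipschitz bound gives $|\sum_Pv_Pc_P|\le2\sqrt2L$. Choose $v$ to be the signs of the real parts of the $c_P$, and then of their imaginary parts. We obtain
$$\sum_P|c_P|\le4\sqrt2L\le6L.$$

Each $P$ is Hermitian, so $\bar\partial\mu_P=Pa/\sqrt N$ and $\partial\mu_P=\overline{Pa}/\sqrt N$. By the chain rule,
$$\bar\partial\beta=\frac{Ca}{\sqrt N},\qquad\partial\beta=\frac{g(\mu(a))+\overline{C^\dagger a}}{\sqrt N}.$$
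It follows that
$$N\big(\|\partial\beta\|^2-\|\bar\partial\beta\|^2\big)\le1+2\|C^\dagger a\|+\sum_{P,Q}c_P\overline{c_Q}\;a^\dagger(PQ-QP)a.$$
Each commutator is either zero or $\pm2\mathrm i$ times a non-identity Pauli. Since $\|\mu(a)\|_\infty\le2\ell$, we have $|a^\dagger(PQ-QP)a|\le4\ell\sqrt N$. The right-hand side is therefore at most
$$1+12L\sqrt{2N}+144\,\ell L^2\sqrt N\le N\tau.\qquad∎$$

## 5 A Rigid Subspace Relative to a Classical Oracle

### 5.1 The Oracle

For each $n$, set
$$T=2^n,\qquad\ell=64n,\qquad N=2^\ell=T^{64},\qquad Z=[n]\times\mathcal P\times\{0,1\}^\ell.$$

**Construction.** Sample $O_n\in\{\pm1\}^Z$ as follows, independently for different $n$.

1. For each $j\in[n]$, draw independent standard Gaussians $a_{j,0},a_{j,1}\in\mathbb C^N$.
2. Set $x_{j,P}=\mu_P(a_{j,0})+\mu_P(a_{j,1})$.
3. For each $z=(j,P,r)\in Z$, draw an independent uniform threshold $\omega_z\in[-4\ell,4\ell]$. Set $O_n(z)=+1$ if $\omega_z\le x_{j,P}$, and $O_n(z)=-1$ otherwise.

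Let $O=(O_n)_n$. Let $\Pi_j$ project onto the span of $a_{j,0}$ and $a_{j,1}$. For $k\in[n]$, put
$$\Pi^{(k)}=\Pi_1\otimes\dots\otimes\Pi_k,\qquad\rho^{(k)}=2^{-k}\Pi^{(k)}.$$

**Theorem 5.1 (Restatement of Theorem 1.2).** *There are QPT oracle algorithms $\mathsf{Gen}$ and $\mathsf{Test}$ with the following property. Fix any additional oracle $\mathcal B$. With probability one over the construction, the following hold for all large $n$ and all $k\in[n]$.*

- ***Preparation:*** *$\|\mathsf{Gen}(1^n,k)-\rho^{(k)}\|_1\le T^{-2}$.*
- ***Testing:*** *The accepting outcome of $\mathsf{Test}(1^n,k)$ has a single Kraus operator $\Lambda$, and $\|\Lambda-\Pi^{(k)}\|\le T^{-2}$.*
- ***Rigidity:*** *If a circuit of size at most $T$ with access to $(\mathcal B,O)$ outputs a state $\sigma$ on $k\ell$ qubits, then*
$$\|\Pi^{(k)}\sigma\Pi^{(k)}-\operatorname{tr}(\Pi^{(k)}\sigma)\rho^{(k)}\|_1\le T^{-1}.$$

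We show that the probability of failure at length $n$ is summable in $n$. The theorem then follows from the Borel–Cantelli lemma. Throughout, $n$ is large, and we condition on $O_{n'}$ for all $n'\ne n$.

**Notations.** Put $a_{j,\pm}=(a_{j,0}\pm a_{j,1})/\sqrt2$. Let $\mathsf{Good}$ be the event that, for every $j$, the five vectors
$$a_{j,0},\quad a_{j,1},\quad a_{j,+},\quad a_{j,-},\quad(a_{j,0}+\mathrm ia_{j,1})/\sqrt2$$
are typical. Each is a standard Gaussian. By Lemma 2.3, $\mathsf{Good}$ fails with probability at most $10nN^2e^{-\ell^2/4}$.

Let $G_j$ be the $N\times2$ matrix with columns $a_{j,0}/\sqrt N$ and $a_{j,1}/\sqrt N$. On $\mathsf{Good}$, the diagonal entries of $G_j^\dagger G_j$ are within $\ell/\sqrt N$ of one. By polarization, the real and imaginary parts of its off-diagonal entries are at most $2\ell/\sqrt N$ in absolute value. Thus
$$\|G_j^\dagger G_j-I\|\le\xi:=4\ell/\sqrt N.\tag{1}$$

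### 5.2 Preparation and Testing

Define
$$y_{j,P}=\frac{4\ell}{N}\sum_rO_n(j,P,r),\qquad M_j=N^{-3/2}\sum_Py_{j,P}P,\qquad K_j=\frac{M_j^2}{16\ell^2}.$$
We use the following claim, proved at the end of the subsection.

**Claim 5.2.** *Except with summable probability, $\|K_j-\Pi_j/(16\ell^2)\|_1\le N^{-1/2}$ for every $j$.*

Let $U_j$ be the following circuit, acting on registers initialized to zero.

1. Create the uniform superposition over $(P,r)$ and apply the phase $O_n(j,P,r)$.
2. Apply Hadamard gates to the $r$ register.
3. Map $|P\rangle$ to $\operatorname{vec}(P)/\sqrt N$. This is a tensor power of a fixed two-qubit unitary.

The component of its output with $r=0$ is $\operatorname{vec}(M_j)/(4\ell)$. The reduced operator of this vector on its first $\ell$ qubits is $K_j$.

**Preparation.** Run $U_j$ and measure $r$, repeating up to $\ell^4$ times until $r=0$. Output the first $\ell$ qubits of the last run. Each attempt succeeds with probability $\operatorname{tr}K_j\ge1/(9\ell^2)$. By Claim 5.2, the output is within $O(\ell^2/\sqrt N)$ of $\Pi_j/2$. The algorithm $\mathsf{Gen}$ does this for each $j\le k$, and its total error is at most $T^{-2}$.

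**Testing.** Say that a unitary circuit *implements* $K$ if $K$ is its block with all ancillas zero at both input and output. Measuring the ancillas and accepting on zero then has Kraus operator $K$. We need three constructions.

1. To implement $K_j$, run $U_j$ on ancillas and flip a fresh ancilla if $r\ne0$. Swap the first $\ell$ qubits with the input, and run $U_j^\dagger$. The zero block is the reduced operator $K_j$.
2. To implement a product, run the implementations of its factors with separate ancillas.
3. Suppose that $U$ implements $K$. Run $U$, flip a fresh ancilla if the old ancillas are all zero, and run $U^\dagger$. This implements $I-K^\dagger K$.

Combining them, we implement
$$\Lambda_j=I-(I-K_j^2)^{2\ell^6}$$
in polynomial time. If $K_j$ were exactly $\Pi_j/(16\ell^2)$, this operator would be within $e^{-\ell^2/128}$ of $\Pi_j$. By Claim 5.2 and a telescoping sum, the actual $K_j$ adds error at most $4\ell^6/\sqrt N$. The algorithm $\mathsf{Test}$ implements $\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_k$, and its total error is at most $T^{-2}$.

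*Proof of Claim 5.2.* Fix vectors in $\mathsf{Good}$. Then $|x_{j,P}|\le2\ell$, so the entries $O_n(j,P,r)$ are independent with mean $x_{j,P}/(4\ell)$. By Hoeffding's inequality, except with probability $2nN^2e^{-\ell^2/2}$,
$$|y_{j,P}-x_{j,P}|\le4\ell^2/\sqrt N\quad\text{for all }j,P.$$
Expanding in the Pauli basis gives
$$N^{-3/2}\sum_Px_{j,P}P=G_jG_j^\dagger-2I/N.$$
By (1), $\|G_jG_j^\dagger-\Pi_j\|_F\le\sqrt2\xi$. Orthogonality of the Paulis now yields
$$\|M_j-\Pi_j\|_F\le\frac{4\ell^2+2}{\sqrt N}+\sqrt2\xi\le\frac{5\ell^2}{\sqrt N}.$$
Finally,
$$\|M_j^2-\Pi_j\|_1\le\|M_j-\Pi_j\|_F\big(\|M_j\|_F+\|\Pi_j\|_F\big)\le15\ell^2/\sqrt N.\qquad∎$$

### 5.3 Rigidity

**Notations.** Put $\gamma=T^{-6}$. Fix a smooth $h:\mathbb R\to[-1,1]$ with $|h'|\le2$ and $h(t)=\operatorname{sign}(t)$ for $|t|\ge1$. Define the smoothed oracle by
$$m_z(x)=h\big((x_{j,P}-\omega_z)/\gamma\big),\qquad z=(j,P,r).$$
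It agrees with $O_n$ outside the set $F=\{z:|x_{j,P}-\omega_z|<\gamma\}$.

A *patched circuit* is a triple $\mathcal C=(\mathcal A,J,b)$. Here $\mathcal A$ is a circuit of size at most $T$ with $k\ell$ output qubits for some $k\in[n]$, the set $J\subseteq Z$ has size at most $T^8$, and $b\in\{\pm1\}^J$. Let $\tilde\sigma_{\mathcal C}(x)$ be $\sigma_{\mathcal A}$ evaluated at $m(x)$ after the entries in $J$ are overwritten by $b$. The number of patched circuits is at most
$$2^{T^2}(2|Z|+1)^{T^8}\le e^{T^9}.\tag{2}$$

Put $G=G_1\otimes\dots\otimes G_k$, and define the Hermitian $2^k\times2^k$ matrix
$$X_{\mathcal C}=G^\dagger\tilde\sigma_{\mathcal C}(x)G.$$
Let $H$ be the Hadamard transform on $k$ qubits. Rigidity follows from two claims.

**Claim 5.3.** *Except with summable probability, every such circuit $\mathcal A$ has a patched version $\mathcal C=(\mathcal A,J,b)$ with*
$$\|\sigma_{\mathcal A}(O_n)-\tilde\sigma_{\mathcal C}(x)\|_1\le4T^{-3/2}.$$

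**Claim 5.4.** *Except with summable probability, for every patched circuit $\mathcal C$, all off-diagonal entries of $X_{\mathcal C}$ and $HX_{\mathcal C}H$ have absolute value at most $T^{-3}$.*

*Proof of rigidity.* Assume $\mathsf{Good}$ and the conclusions of both claims. Let $\sigma=\sigma_{\mathcal A}(O_n)$, take $\mathcal C$ from Claim 5.3, and write $X=X_{\mathcal C}$.

Let $\Delta$ delete off-diagonal entries, and let $\Delta'(Y)=H\Delta(HYH)H$. Both maps contract the Frobenius norm, and $\Delta'(\Delta(X))=\operatorname{tr}(X)I/2^k$. Since $2^k\le T$, Claim 5.4 gives
$$\|X-\operatorname{tr}(X)I/2^k\|_F\le\|X-\Delta'(X)\|_F+\|X-\Delta(X)\|_F\le2T^{-2}.$$
The trace norm of this difference is therefore at most $2T^{-3/2}$.

Write the polar decomposition $G=V(G^\dagger G)^{1/2}$. Then $V$ is an isometry with $VV^\dagger=\Pi^{(k)}$. By (1),
$$\|G-V\|\le(1+\xi)^n-1\le2n\xi.$$
Together with Claim 5.3, this gives
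$$\|V^\dagger\sigma V-X\|_1\le4T^{-3/2}+6n\xi\le5T^{-3/2}.$$
The map $Y\mapsto Y-\operatorname{tr}(Y)I/2^k$ increases the trace norm by a factor of at most two. Hence
$$\|V^\dagger\sigma V-\operatorname{tr}(V^\dagger\sigma V)I/2^k\|_1\le12T^{-3/2}\le T^{-1}.$$
Conjugating by $V$ proves rigidity. ∎

*Proof of Claim 5.3.* Condition on vectors in $\mathsf{Good}$ and on $O_n$. The thresholds remain independent. Each is uniform on $[-4\ell,x_{j,P}]$ or on $(x_{j,P},4\ell]$, and both intervals have length at least $2\ell$. The events $z\in F$ are therefore independent, each with probability at most $\gamma$.

Fix $\mathcal A$. Its weights $W_z$ from Lemma 2.1 are determined by the conditioning. Let $J=\{z:W_z>T^{-7}\}$, so that $|J|\le T^8$, and let $b=O_n|_J$. Put $Y=\sum_{z\in F\setminus J}W_z$. Using $e^t-1\le2t$ on $[0,1]$, we get
$$\mathbb Ee^{T^7Y}\le\prod_{z\notin J}(1+2\gamma T^7W_z)\le e^{2T^2}.$$
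Thus $\Pr[Y>T^{-4}]\le e^{2T^2-T^3}$. This remains summable after a union bound over $2^{T^2}$ circuits.

Suppose that $Y\le T^{-4}$. The state $\tilde\sigma_{\mathcal C}(x)$ is an average of outputs of $\mathcal A$ on oracles that agree with $O_n$ outside $F\setminus J$. By Lemma 2.1, each such output is within $4\sqrt{TY}\le4T^{-3/2}$ of $\sigma_{\mathcal A}(O_n)$. ∎

*Proof of Claim 5.4.* Condition on the thresholds, which are independent of the Gaussian vectors. Fix $\mathcal C$. By Lemma 2.2, $\tilde\sigma_{\mathcal C}$ is smooth and satisfies
$$\|\tilde\sigma_{\mathcal C}(x)-\tilde\sigma_{\mathcal C}(x')\|_1\le16T^8\|x-x'\|_\infty\tag{3}$$
for all real $x,x'$.

For $u\in\{0,1\}^k$, let $e_u=\bigotimes_{j\le k}(a_{j,u_j}/\sqrt N)$. Then
$$(X_{\mathcal C})_{vu}=e_v^\dagger\,\tilde\sigma_{\mathcal C}(x)\,e_u.$$
Fix $u\ne v$. Since $X_{\mathcal C}$ is Hermitian, we may assume that $u_j=0$ and $v_j=1$ for some $j$.

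Condition on all the vectors $a_{j',0},a_{j',1}$ other than $a=a_{j,0}$. We may assume that they are typical, since otherwise $\mathsf{Good}$ fails. The vector $e_v$ is now fixed.

For $\nu\in\mathbb R^{\mathcal P}$, let $x(\nu)$ be $x$ with its $j$th block replaced by $\nu+\mu(a_{j,1})$. For $w\in\mathbb C^N$, let $e_u(w)$ be $e_u$ with its $j$th factor replaced by $w$. Define $f$ by
$$f(\nu)^{\mathsf T}w=\tfrac12\,e_v^\dagger\,\tilde\sigma_{\mathcal C}(x(\nu))\,e_u(w).$$
This function does not depend on $a$. The norms of the fixed tensor factors have product at most $(1+\ell/\sqrt N)^n\le2$. By (3), $f$ satisfies the hypotheses of Theorem 4.1 with $L=16T^8$. Moreover,
$$(X_{\mathcal C})_{vu}=2f(\mu(a))^{\mathsf T}a/\sqrt N.$$
Taking $\eta=T^{-3}/2$ and using $\sqrt N=T^{32}$ gives
$$\Pr\big[\mathsf{Good}\text{ and }|(X_{\mathcal C})_{vu}|>T^{-3}\big]\le2\exp\left(-\frac{T^{10}}{409600\,\ell}\right).$$

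The vectors $a_{j,+},a_{j,-}$ are also independent standard Gaussians. They define the same $x$, because
$$\mu(a_{j,+})+\mu(a_{j,-})=\mu(a_{j,0})+\mu(a_{j,1}).$$
Using them replaces $G$ by $GH$, so the same bound holds for the off-diagonal entries of $HX_{\mathcal C}H$.

By (2), there are at most $2T^2e^{T^9}$ entries to consider. Since $T/\ell\to\infty$, the union bound is summable. ∎

This completes the proof of Theorem 5.1. For Corollary 1.3, take $k=1$ and evaluate the rigidity bound on a unit vector in the range of $\Pi_1$.

## 6 Quantum State Verification

**Theorem 6.1 (Restatement of Theorem 1.1).** *There is a classical oracle relative to which the conclusions of Theorem 5.1 hold and OWFs secure against polynomial-size quantum circuits exist. Let $\mathcal D(1^n)=\mathsf{Gen}(1^n,n)$. A verifier running in time $s\cdot\mathrm{poly}(n)$ satisfies the following for all large $n$ and all $1\le s\le2^{n/2}$.*

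- ***Correctness:*** *It accepts $\mathcal D(1^n)^{\otimes s}$ with probability at least $1-2^{-n}$.*
- ***Adaptive-Soundness:*** *Let $\mathcal A$ have size at most $2^{n-1}$ and $s$ output registers, and put $\epsilon=\mathsf{TD}(\mathsf{Marginal}_{\mathcal A},\mathcal D(1^n))$. The verifier accepts the output of $\mathcal A$ with probability at most $1-\epsilon+2/\sqrt s$. If $s=1$, the probability is at most $1-\epsilon^2+3\cdot2^{-n/2}$.*

*In particular, $\mathcal D$ is non-uniformly verifiable.*

*Proof.* Take $\mathcal B$ in Theorem 5.1 to be an independent random oracle $\mathcal R$. By Fubini's theorem, the conclusions of Theorem 5.1 and Lemma 2.4 hold together with probability one. Fix such a pair $(\mathcal R,O)$.

**Construction.** The verifier runs $\mathsf{Test}(1^n,n)$ on every register and accepts if all tests accept.

**Notations.** Write $\Pi=\Pi^{(n)}$, $\rho=\rho^{(n)}$ and $\Theta=\Pi^{\otimes s}$. Let $\sigma$ be the output of $\mathcal A$, and put $p=\operatorname{tr}(\Theta\sigma)$. The acceptance probability differs from $p$ by at most $2sT^{-2}$. Let $\kappa_i$ be the reduced operator of $\Theta\sigma\Theta$ on register $i$.

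**Correctness.** Each honest register is rejected with probability at most $3T^{-2}$. The total rejection probability is at most $3sT^{-2}\le T^{-1}$.

**Adaptive-Soundness.** We use the following claim, proved below.

**Claim 6.2.** *For every $i\in[s]$, $\|\kappa_i-p\rho\|_1\le2/T$.*

Let $0\le E\le I$ act on one register. Let $E_i$ be its copy on register $i$, and put $\bar E=\frac1s\sum_iE_i$. We decompose $\operatorname{tr}(\bar E\sigma)$ using $\Theta$ and $I-\Theta$.

By Claim 6.2, the block $\Theta\sigma\Theta$ contributes at most $p\operatorname{tr}(E\rho)+2/T$. The complementary diagonal block contributes at most $1-p$.

For the cross terms, observe that $(I-\Theta)E_i\Theta$ acts as $(I-\Pi)E\Pi$ on register $i$ and as $\Pi$ on every other register. These $s$ operators have mutually orthogonal ranges and norm at most one. Hence
$$\|(I-\Theta)\bar E\Theta\|\le1/\sqrt s.$$
By the Cauchy–Schwarz inequality, the cross terms contribute at most $2\sqrt{p(1-p)/s}\le1/\sqrt s$. Altogether,
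$$\operatorname{tr}(E\,\mathsf{Marginal}_{\mathcal A})-\operatorname{tr}(E\rho)\le1-p+1/\sqrt s+2/T.$$
Maximize over $E$ and include the errors of $\mathsf{Gen}$ and $\mathsf{Test}$. The acceptance probability is at most
$$1-\epsilon+1/\sqrt s+3/T\le1-\epsilon+2/\sqrt s.$$
Taking $s=4n^{2\lceil c\rceil}$ gives Definition 3.1.

Now let $s=1$. If $p\le T^{-1/2}$, the single-copy bound is immediate. Otherwise, the gentle measurement lemma gives $\mathsf{TD}(\sigma,\Pi\sigma\Pi/p)\le\sqrt{1-p}$, and rigidity gives $\mathsf{TD}(\Pi\sigma\Pi/p,\rho)\le T^{-1/2}/2$. Thus
$$\epsilon\le\sqrt{1-p}+T^{-1/2}/2+T^{-2}.$$
Squaring gives $p\le1-\epsilon^2+2T^{-1/2}$. Adding the error of $\mathsf{Test}$ completes the proof. ∎

*Proof of Claim 6.2.* Consider the circuit that runs $\mathcal A$ and tests every register except $i$. If all tests accept, it outputs register $i$. Otherwise, it outputs a fresh copy of $\mathcal D(1^n)$. With measurements deferred, its size is at most $2^{n-1}+s\cdot\mathrm{poly}(n)\le T$.

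Let $\sigma_i$ be its output. Let $q_i$ be the probability that ideal tests of $\Pi$ on the other registers do not all accept. The preparation and testing bounds give
$$\|\Pi\sigma_i\Pi-(\kappa_i+q_i\rho)\|_1=O(sT^{-2}).$$
The operator $\kappa_i+q_i\rho$ has trace $p+q_i$. Applying rigidity to $\sigma_i$ yields
$$\|\kappa_i+q_i\rho-(p+q_i)\rho\|_1\le T^{-1}+O(sT^{-2})\le2/T.\qquad∎$$
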